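# Open Games with Mixed Strategies: A Counterexample, and a Short Repair Using Random Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Ghani, Kupke, Lambert and Nordvall Forsberg that probabilistic open games form a symmetric monoidal category. With their operations the theorem is false, since the identity and associativity laws fail. No other sequential composition works either, as long as one keeps the identities, the parallel composition, and the way a game is closed off by a utility function. We therefore let equilibrium functions take a distribution over contexts, and give a short elementary proof that the resulting games form a symmetric monoidal category. Restricting to point distributions recovers all the original games, their parallel composition and, after taking convex hulls in the second game, their sequential composition.

## 1 Introduction

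Compositional game theory builds games from components, which are morphisms of a symmetric monoidal category [3]. Ghani, Kupke, Lambert and Nordvall Forsberg [4] added mixed strategies by introducing *probabilistic open games*. Their main result [4, Thm. 18] states that these form a symmetric monoidal category under sequential and parallel composition. The argument is given in outline, using a determinisation construction and a distributive law between the distribution and powerset functors. Atkey et al. [1, Ex. 37] later proposed a route through graded arrows and bimodules.

Our aim is a simpler proof. However, **the theorem is false for the operations defined in [4]**, so we cannot prove it as intended there. Section 3 gives finite counterexamples, and shows that changing the sequential composition does not help if composing with a utility function is to keep its meaning (Theorem 6). These results concern the definitions of [4]; we make no claim about the general theorems of [1].

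We prove a corrected theorem instead (Theorem 10). Objects, strategies, play functions and coutility functions are unchanged and unrestricted, but the equilibrium function receives a *distribution* over contexts. One formula then defines both compositions, and one induction reduces the axioms to deterministic identities. The proof needs no distributive law, determinisation, coends or graded arrows, and it computes no expected values. As a corollary, the original games do carry a symmetric monoidal structure with different operations, though it misses some mixed Nash equilibria (Corollary 13).

The closest earlier work is that of Bolt, Hedges and Zahn [2]. They observed that a state paired with a utility function is an inadequate context for stochastic games, and used contexts with a hidden random variable, defined by a coend. Our random contexts are an elementary version of their idea for deterministic lenses. Varying the notion of context is also central to Hedges [7] and to [1], and the deterministic identities that we check are those underlying pure open games [3].

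## 2 Lenses and Contexts

We recall the description of games by lenses [3, 6]. Let $\mathcal D X$ be the set of finitely supported distributions on $X$. We write $\delta_x$ for a point distribution and $\phi\times\psi$ for an independent product. A $\mathcal D$-algebra $R$ has an expectation map $\mathbb E:\mathcal DR\to R$, which we apply pointwise to functions into $R$. An *object* is a pair $(X,S)$ of a set and a $\mathcal D$-algebra.

**Definition 1.** A *lens* $f:(X,S)\to(Y,R)$ consists of arbitrary functions $P_f:X\to Y$ (play) and $C_f:X\times R\to S$ (coutility). We abbreviate $P_f(x)$ to $xf$. The composite $f;g$ is given by
$$x(f;g)=(xf)g,\qquad C_{f;g}(x,t)=C_f(x,C_g(xf,t)).$$
The tensor is $(X,S)\otimes(X',S')=(X\times X',S\times S')$ on objects and is componentwise on lenses. Its unit is $I=(\mathbf 1,\mathbf 1)$. ◆

Lenses form a symmetric monoidal category [6]. Indeed, both bracketings of $f;g;h$ have play $xfgh$ and coutility $C_f(x,C_g(xf,C_h(xfg,t)))$. The *structural* lenses (identities, associators, unitors and symmetries) apply a canonical bijection to states and the corresponding inverse bijection to outcomes. The remaining axioms then hold coordinate by coordinate.

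A *context* for $f:(X,S)\to(Y,R)$ is a pair $c=(x,k)$ of a state $x\in X$ and a utility function $k:Y\to R$. Define $f^*k:X\to S$ by $(f^*k)(x)=C_f(x,k(xf))$. For $k:Y\times Y'\to R\times R'$, put
$$k^1_{y'}=\pi_1k(-,y'),\qquad k^2_y=\pi_2k(y,-).$$
We have
$$(f;g)^*k=f^*g^*k,\qquad \big((g\otimes g')^*k\big)^1_{y'}=g^*\big(k^1_{y'g'}\big).\tag{1}$$
Both sides of the first identity send $x$ to $C_f(x,C_g(xf,k(xfg)))$. Both sides of the second send $y$ to $C_g(y,\pi_1k(yg,y'g'))$. The second identity has a mirror image for $k^2$.

## 3 Probabilistic Open Games

### 3.1 The original operations

We restate Definitions 3, 5 and 12 of [4] in this notation.

**Definition 2.** A *probabilistic open game* $G:(X,S)\to(Y,R)$ consists of:

- a set $\Sigma_G$ of strategies,
- a lens $G_\sigma:(X,S)\to(Y,R)$ for each $\sigma\in\Sigma_G$, and
- a set $E_G(x,k)\subseteq\mathcal D\Sigma_G$ of equilibria for each context $(x,k)$. ◆

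An *isomorphism* of games is a bijection of strategy sets that preserves the lenses and carries each equilibrium set onto the corresponding one. As in [4], isomorphic games are identified when regarded as morphisms. A lens $f$ gives a game $[f]$ with one strategy, which is an equilibrium in every context. The identity game is $\mathrm{Id}=[\mathrm{id}]$.

Given a distribution $p$ and sets $A_y$ of distributions, we write $\sum_yp(y)A_y$ for the set of mixtures $\sum_yp(y)\psi_y$ with $\psi_y\in A_y$. Here $y$ ranges over the support of $p$.

**Definition 3.** The games $G\otimes H$ and $G;H$ have strategy set $\Sigma_G\times\Sigma_H$, with lenses $G_\sigma\otimes H_\tau$ and $G_\sigma;H_\tau$ respectively.

- $E_{G\otimes H}((x,x'),k)$ consists of the $\phi\times\psi$ such that
$$\phi\in E_G\big(x,\mathbb E_{\tau\sim\psi}\,k^1_{x'H_\tau}\big)\quad\text{and}\quad\psi\in E_H\big(x',\mathbb E_{\sigma\sim\phi}\,k^2_{xG_\sigma}\big).$$
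- $E_{G;H}(x,k)$ consists of the $\phi\times\psi$ such that
$$\phi\in E_G\big(x,\mathbb E_{\tau\sim\psi}\,H_\tau^*k\big)\quad\text{and}\quad\psi\in\sum_yp(y)\operatorname{conv}E_H(y,k),$$
where $p$ is the distribution of $xG_\sigma$ for $\sigma\sim\phi$. ◆

The last set is the lifting of [4, Def. 11]. Its elements are described there as the sums $\sum_{y,j}q_{y,j}\psi_{y,j}$ with $\sum_jq_{y,j}=p(y)$ and $\psi_{y,j}\in E_H(y,k)$. That this kind of lifting produces convex hulls is familiar from weak distributive laws [5].

### 3.2 Failure of the category laws

Let $\mathbf 2=\{0,1\}$, with uniform distribution $\omega$. In the next two examples all outcome sets are $\mathbf 1$, so we omit utility functions.

**Example 4 (Identity).** Let $H:I\to I$ have strategy set $\mathbf 2$ and equilibria $\{\delta_0,\delta_1\}$. The equilibria of $\mathrm{Id};H$ form the convex hull of this set, which is infinite. Hence $\mathrm{Id};H\not\cong H$, contrary to [4, Lemma 16].

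One might try to restrict to convex equilibrium sets, but associativity fails even for singletons.

**Example 5 (Associativity).** Let $G:I\to(\mathbf 2,\mathbf 1)$ have strategy set $\mathbf 2$, play its strategy, and have the single equilibrium $\omega$. Let $H:(\mathbf 2,\mathbf 1)\to(\mathbf 2,\mathbf 1)$ have strategy set $\mathbf 2$, lenses $H_0=H_1=\mathrm{id}$, and $E_H(y)=\{\delta_y\}$.

In $(G;H);H$, each copy of $H$ receives a uniform state, so the only equilibrium is $\omega\times\omega\times\omega$. On the other hand $E_{H;H}(y)=\{\delta_{(y,y)}\}$, so the only equilibrium of $G;(H;H)$ is
$$\omega\times\big(\tfrac12\delta_{(0,0)}+\tfrac12\delta_{(1,1)}\big).$$
The supports have eight and four elements. Hence the two games are not isomorphic, contrary to [4, Thm. 15].

### 3.3 An obstruction to other sequential compositions

For $k:Y\to R$, let $\hat k:(Y,R)\to I$ be the lens with coutility $(y,*)\mapsto k(y)$. Given $G:(X,S)\to(Y,R)$, let $G/k:(X,S)\to I$ be the game $G$ *closed off* by $k$. It has strategy set $\Sigma_G$, lenses $G_\sigma;\hat k$, and equilibria $E_G(x,k)$ at state $x$. Definition 3 gives $G;[\hat k]\cong G/k$, which says that composing with a utility function means playing for that utility.

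**Theorem 6.** *No composition $\bullet$, written in diagrammatic order, makes the isomorphism classes of probabilistic open games into a category in which*

1. *the identities are the games $\mathrm{Id}$,*
2. *the parallel composition of Definition 3 is a bifunctor, and*
3. *$G\bullet[\hat k]=G/k$ for all $G$ and $k$.*

*Proof.* Suppose that $\bullet$ exists. Let $B=(\mathbf 2,\mathbb R)$. Let $M:I\to B$ have strategy set $\mathbf 2$, play its strategy, and have as equilibria the distributions that maximise expected utility. Put $N=M\otimes\mathrm{Id}_I$ and $K=\mathrm{Id}_B\otimes M$. Conditions 1 and 2 give $M\otimes M=N\bullet K$. By associativity and condition 3,
$$(M\otimes M)/k=N\bullet(K/k).\tag{2}$$

For $a\in\{1,2\}$, consider the following variant $k_a$ of Matching Pennies.

| $k_a(y,z)$ | $z=0$ | $z=1$ |
|---|---|---|
| $y=0$ | $(0,1)$ | $(1,0)$ |
| $y=1$ | $(1,0)$ | $(0,a)$ |

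In $K/k_a$, strategy $z$ at state $y$ has coutility $\pi_1k_a(y,z)$, and the only equilibrium at state $y$ is $\delta_y$. Neither depends on $a$. Thus $K/k_1=K/k_2$, and (2) shows that $(M\otimes M)/k_1$ and $(M\otimes M)/k_2$ are isomorphic.

The uniform distribution $\omega\times\omega$ is an equilibrium of the first game, since each move earns $\frac12$ against $\omega$. It is not an equilibrium of the second, where the second player's moves earn $\frac12$ and $1$. But every bijection of strategy sets preserves the uniform distribution, a contradiction. ∎

The problem is thus in Definition 2. A game records its best responses to each individual state, and these do not determine its best responses to a random state.

## 4 Games with Random Contexts Form a Symmetric Monoidal Category

We now supply the missing information by enlarging the domain of the equilibrium function.

**Definition 7.** A *random-context game* $G:(X,S)\to(Y,R)$ consists of:

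- a set $\Sigma_G$ of strategies,
- a lens $G_\sigma:(X,S)\to(Y,R)$ for each $\sigma\in\Sigma_G$, and
- a set $E_G(\gamma)\subseteq\mathcal D\Sigma_G$ of equilibria for each $\gamma\in\mathcal D\big(X\times(Y\to R)\big)$. ◆

Isomorphisms and the games $[f]$ are defined as before. Throughout this section, "game" means random-context game.

### 4.1 Parallel and sequential composition

Let $\square$ stand for either $\otimes$ or $;$. A context $c$ for a lens $f\mathbin\square g$ determines a context $\mathsf{fst}(c,g)$ for $f$ and a context $\mathsf{snd}(c,f)$ for $g$, exactly as for pure open games:

| composite | $c$ | $\mathsf{fst}(c,g)$ | $\mathsf{snd}(c,f)$ |
|---|---|---|---|
| $f\otimes g$ | $((x,x'),k)$ | $(x,k^1_{x'g})$ | $(x',k^2_{xf})$ |
| $f;g$ | $(x,k)$ | $(x,g^*k)$ | $(xf,k)$ |

We write $\langle e\rangle$ for the distribution of a random variable $e$.

**Definition 8.** The game $G\mathbin\square H$ has strategy set $\Sigma_G\times\Sigma_H$, lenses $G_\sigma\mathbin\square H_\tau$, and equilibria
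$$E_{G\square H}(\gamma)=\big\{\phi\times\psi\ \big|\ \phi\in E_G\langle\mathsf{fst}(c,H_\tau)\rangle,\ \ \psi\in E_H\langle\mathsf{snd}(c,G_\sigma)\rangle\big\},$$
where $(c,\sigma,\tau)\sim\gamma\times\phi\times\psi$. ◆

Both operations respect isomorphism, because renaming strategies does not change the distributions of these contexts.

### 4.2 Equilibria of a composite game

Let $t$ be a well-typed expression built with $\otimes$ and $;$ from leaves $G_1,\dots,G_n$. It denotes a game whose strategies are, up to bracketing, the tuples $\sigma=(\sigma_1,\dots,\sigma_n)$.

Given $\sigma$ and a context $c$ for $t$, we obtain the *local context* $\mathrm{loc}^t_i(c,\sigma)$ of leaf $i$ by applying the table from the root downwards. If $t$ is a leaf, its local context is $c$. If $t=p\mathbin\square q$, and correspondingly $\sigma=(\sigma',\sigma'')$, then
$$\mathrm{loc}^t_i(c,\sigma)=\begin{cases}\mathrm{loc}^p_i(\mathsf{fst}(c,q_{\sigma''}),\sigma')&\text{if $i$ is a leaf of $p$,}\\[2pt] \mathrm{loc}^q_i(\mathsf{snd}(c,p_{\sigma'}),\sigma'')&\text{if $i$ is a leaf of $q$.}\end{cases}$$
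The next lemma is the only probabilistic step in the proof.

**Lemma 9.** *For every expression $t$ and every distribution $\gamma$ over its contexts,*
$$E_t(\gamma)=\big\{\phi_1\times\dots\times\phi_n\ \big|\ \phi_i\in E_{G_i}\langle\mathrm{loc}^t_i(c,\sigma)\rangle\text{ for all }i\big\},$$
*where $(c,\sigma)\sim\gamma\times\phi_1\times\dots\times\phi_n$.*

*Proof.* We use induction on $t$. The case of a leaf is immediate, so let $t=p\mathbin\square q$. By Definition 8 and the induction hypothesis, every equilibrium of $t$ is a product $\phi_1\times\dots\times\phi_n$. Fix any such product, and group it as $\phi'\times\phi''$ according to $p$ and $q$.

The random context $d=\mathsf{fst}(c,q_{\sigma''})$ is a function of $(c,\sigma'')$, so it is independent of $\sigma'$. Hence $(d,\sigma')\sim\langle d\rangle\times\phi'$. By the induction hypothesis, $\phi'\in E_p\langle d\rangle$ if and only if every leaf $i$ of $p$ satisfies
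$$\phi_i\in E_{G_i}\langle\mathrm{loc}^p_i(d,\sigma')\rangle=E_{G_i}\langle\mathrm{loc}^t_i(c,\sigma)\rangle.$$
The same argument with $\mathsf{snd}$ treats $\phi''$ and the leaves of $q$. These are the two conditions of Definition 8. ∎

### 4.3 The monoidal structure

**Theorem 10.** *There is a symmetric monoidal category whose objects are pairs of a set and a $\mathcal D$-algebra, and whose morphisms are isomorphism classes of random-context games. Composition and tensor are given by Definition 8. The identities, associators, unitors and symmetries are the games $[b]$ for the corresponding structural lenses $b$.*

*Proof.* We have $[f]\mathbin\square[g]\cong[f\mathbin\square g]$. Hence all axioms that mention only structural maps are inherited from lenses. These are invertibility, the pentagon, triangle and hexagon, involutivity of the symmetry, and $\mathrm{Id}\otimes\mathrm{Id}=\mathrm{Id}$.

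Each remaining axiom equates two expressions in which the same game variables occur exactly once, and all other leaves have the form $[b]$. A leaf $[b]$ contributes a singleton strategy set and no condition in Lemma 9. Matching the variables therefore gives a bijection of strategy sets. It preserves lenses, because the axiom holds for lenses. By Lemma 9, it is an isomorphism provided that *each variable has the same local context on both sides*, for all $c$ and $\sigma$.

So fix $c$ and $\sigma$, and denote each leaf by its lens.

*Identity.* In both $\mathrm{id};f$ and $f;\mathrm{id}$, the local context of $f$ is $c$.

*Associativity.* Let $c=(x,k)$. By the first identity in (1), both bracketings of $f;g;h$ give the local contexts
$$(x,g^*h^*k),\qquad(xf,h^*k),\qquad(xfg,k).$$

*Interchange.* Let $c=((x,x'),k)$. The local contexts of $f$ and $g$ are as follows.

| | $f$ | $g$ |
|---|---|---|
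| $(f;g)\otimes(f';g')$ | $\big(x,\ g^*(k^1_{x'f'g'})\big)$ | $\big(xf,\ k^1_{x'f'g'}\big)$ |
| $(f\otimes f');(g\otimes g')$ | $\big(x,\ ((g\otimes g')^*k)^1_{x'f'}\big)$ | $\big(xf,\ k^1_{x'f'g'}\big)$ |

The rows agree by the second identity in (1). Its mirror image treats $f'$ and $g'$.

*Naturality.* These axioms have the form $p;b=a;q$. Here $a$ and $b$ are structural, and $p$ and $q$ are tensor products of $f_1,\dots,f_n$, with $n\le3$, that differ in bracketing, in order, or by a factor $\mathrm{id}_I$. Index the coordinates of states, moves and outcomes by the leaf to which they belong. Applying the rule for $\otimes$ at most twice shows that, in any such product with context $(x,k)$, the local context of $f_i$ is
$$\big(x_i,\ \ y\mapsto\pi_ik(x_1f_1,\dots,x_{i-1}f_{i-1},\,y,\,x_{i+1}f_{i+1},\dots,x_nf_n)\big).$$
In the axiom, $p$ receives $(x,b^*k)$ and $q$ receives $(xa,k)$. The lenses $a$ and $b$ only rebracket, reorder, or remove trivial coordinates. So $xa$ has the same indexed coordinates as $x$, and $b^*k$ is the same function of indexed coordinates as $k$. The local contexts therefore agree. ∎

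Lemma 9 also shows that this category computes the intended solution concept.

**Example 11.** A *decision* $(X,\mathbf 1)\to(Y,\mathbb R)$ has the functions $\sigma:X\to Y$ as strategies, plays $\sigma(x)$ at state $x$, and has equilibria
$$E(\gamma)=\operatorname*{arg\,max}_{\phi}\ \mathbb E_{((x,k),\sigma)\sim\gamma\times\phi}\ k(\sigma(x)).$$
Let $t$ be built from decisions and games $[f]$, and fix a context $c$. Under a pure profile $\sigma$, decision $i$ earns $U_i(\sigma)=k_i(\sigma_i(x_i))$, where $(x_i,k_i)=\mathrm{loc}^t_i(c,\sigma)$. By its recursive definition, this local context does not depend on $\sigma_i$.

The condition on $\phi_i$ in Lemma 9 thus says that $\phi_i$ maximises the expectation of $U_i$ when the other $\phi_j$ are held fixed. Hence $E_t(\delta_c)$ consists exactly of the finitely supported mixed Nash equilibria for the payoffs $U_i$.

## 5 Relating the Two Kinds of Games

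A random-context game $G$ restricts to a probabilistic open game $G^\flat$, with $E_{G^\flat}(c)=E_G(\delta_c)$. Conversely, a probabilistic open game $G$ extends to a random-context game $G^\sharp$, with
$$E_{G^\sharp}(\gamma)=\sum_xp(x)\,E_G(x,k_x).$$
Here $p$ is the distribution of the state under $\gamma$, and $k_x$ is the expected utility function conditional on the state being $x$. Finally, let $\overline G$ be $G$ with each equilibrium set replaced by its convex hull. All three constructions leave strategies and lenses unchanged.

**Proposition 12.** *For all probabilistic open games $G$ and $H$, composable in the last equation,*
$$(G^\sharp)^\flat=G,\qquad(G^\sharp\otimes H^\sharp)^\flat=G\otimes H,\qquad(G^\sharp;\overline H{}^{\,\sharp})^\flat=G;H.$$
*The left-hand sides use Definition 8, and the right-hand sides use Definition 3.*

*Proof.* If the state is constantly $x$ under $\gamma$, then $E_{G^\sharp}(\gamma)=E_G(x,\mathbb Ek)$. This gives the first equation.

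Now apply Definition 8 to a point distribution. Both factors of a parallel composite, and the first factor of a sequential composite, receive a constant state. Their conditions are therefore those of Definition 3. The second factor of a sequential composite receives the constant utility function $k$ and a state with distribution $p=\langle xG_\sigma\rangle$. Its condition is $\psi\in\sum_yp(y)\operatorname{conv}E_H(y,k)$, as required. ∎

In particular, the Matching Pennies and Market Entry games of [4, Exs. 6 and 13] keep their equilibria. For Market Entry, note that the second game already has convex equilibrium sets, since they are defined by requiring affine functions to attain their maxima. Proposition 12 also explains Example 5: the original composition applies $(-)^\flat$ after every step, and so discards information needed by the next step.

Theorem 6 leaves open whether the original games are symmetric monoidal under other operations. They are.

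**Corollary 13.** *Isomorphism classes of probabilistic open games are the morphisms of a symmetric monoidal category with identities $\mathrm{Id}$. Its composites have the strategies and lenses of Definition 3, but in general different equilibria.*

*Proof.* Call a random-context game *pointwise* if $E(\gamma)=\bigcap_{c\in\operatorname{supp}\gamma}E(\delta_c)$ for all $\gamma$. Then $(-)^\flat$ is a bijection from pointwise games to probabilistic open games, and it preserves and reflects isomorphisms. Every $[f]$ is pointwise.

If $G$ and $H$ are pointwise, then $\phi\times\psi\in E_{G\square H}(\gamma)$ if and only if
$$\phi\in E_{G^\flat}(\mathsf{fst}(c,H_\tau))\quad\text{and}\quad\psi\in E_{H^\flat}(\mathsf{snd}(c,G_\sigma))$$
for all $c$, $\sigma$ and $\tau$ in the supports of $\gamma$, $\phi$ and $\psi$. This is the conjunction, over $c\in\operatorname{supp}\gamma$, of the conditions for $\delta_c$. So $G\mathbin\square H$ is pointwise, and the pointwise games form a symmetric monoidal subcategory of the category in Theorem 10. ∎

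This establishes the bare existence statement of [4, Thm. 18], but not its intended content. Each player must now respond optimally to every pure strategy that the others might draw, so Matching Pennies has no equilibrium under this parallel composition.

## 6 Conclusions and Future Work

Probabilistic open games do not form a category under their published sequential composition, and under the three conditions of Theorem 6 no replacement exists. Once equilibrium functions take random contexts, the symmetric monoidal laws follow from one independence argument and the deterministic identities (1). Composites of decisions then have exactly their finitely supported mixed Nash equilibria.

The proof of Theorem 10 uses only images and independent products of distributions, and never the algebra structure on outcomes. It may therefore be a useful starting point for the extension to other monads proposed in [4]. We have not examined how the morphisms between games and the adjunction of [4, §5] carry over to random contexts.
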